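\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Broadcasting colourings on trees:\\ local couplings down to the reconstruction threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take two random $k$-colourings of the $d$-ary tree whose roots have different colours. In the non-reconstruction regime they can be coupled so that they agree far from the root. Efthymiou proposed a combinatorial coupling for $k\ge(3+\epsilon)d/\ln d$ which is \emph{local}: it works on two levels at a time, and it colours a piece of the second tree as soon as that piece of the first tree is known. He left open whether locality is possible down to the threshold $d/\ln d$.

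We show that it is. For fixed $\epsilon>0$, large $d$ and $k\ge(1+\epsilon)d/\ln d$, we give an explicit local coupling, on pieces of two levels and $d+1$ vertices, whose disagreements die out exponentially fast. Neither the constant $1$ nor the number of levels can be lowered. More generally, for all $k\ge3$ and $d\ge2$ with $(k,d)\ne(3,4)$, non-reconstruction is equivalent to the existence of a successful local coupling on pieces of some bounded height. On finite trees, pieces of large enough height give a decay rate arbitrarily close to the optimal one, $\sqrt d/(k-1)$ per level.

Our couplings remember the pieces they have already read. We show that for $k\le d$ this is unavoidable. In particular, the contraction estimate stated for the earlier coupling cannot hold.
\end{abstract}

\section{Introduction}

In a broadcasting model the root of a tree holds a symbol, and every vertex passes a noisy version of its symbol to its children. The reconstruction problem asks whether the distant levels retain information about the root. The question appears in statistical physics, in phylogenetics and in the theory of random constraint satisfaction problems. For proper colourings the threshold is known to be at $k\sim d/\ln d$ colours, and the proofs of non-reconstruction study recursions for the conditional distribution of the root.

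Non-reconstruction means that two processes with different root colours can be coupled so that their leaves agree with high probability. Efthymiou \cite{Eft} asked for such a coupling in the form of a local combinatorial mapping from one colouring to the other, and proposed one for $k\ge(3+\epsilon)d/\ln d$. In this paper we construct local couplings which reach the threshold. The mechanism differs from the one proposed in \cite{Eft}. When $k\le d$, the expected number of disagreements grows under every coupling. What can be made to shrink is the \emph{intersection} of two conditionally independent copies of the set of disagreements, and this turns out to be enough.

\subsection{The model and the results}

Let $d\ge2$ and $k\ge3$. Let $T$ be the infinite tree with root $o$ in which every vertex has $d$ children. We write $L_h$ for its $h$-th level and $T_h$ for the union of the levels $0,\dots,h$. For $a\in[k]$, let $\mu_a$ be the law of the following colouring: the root gets $a$, and every other vertex independently gets a uniform colour different from that of its parent. Fix two distinct colours $c,q$, and let $\tau_h$ be the total variation distance between the projections of $\mu_c$ and $\mu_q$ on $L_h$. It does not depend on the choice of $c,q$, and it is non-increasing in $h$.

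\begin{definition}
The model has \emph{non-reconstruction} if $\tau_h\to0$. Otherwise it is \emph{reconstructible}.
\end{definition}

The Kesten--Stigum bound \cite{KS} says that the model is reconstructible if $d>(k-1)^2$. For large $k$ it is reconstructible already when $d\ge k(\ln k+\ln\ln k+1+o(1))$ \cite{MP,Sem}, and the constant $1$ can be lowered \cite{SZ16}. Non-reconstruction for $k\ge(1+\epsilon)d/\ln d$ and large $d$ was proved in \cite{BVVW,Sly}. Sly \cite{Sly} obtains it for
\begin{equation}\label{eq:sly}
d\le k(\ln k+\ln\ln k+1-\ln2-o(1)).
\end{equation}

By a \emph{coupling} we mean a pair $(X,Y)$ of colourings of $T$, or of $T_h$, with laws $\mu_c$ and $\mu_q$. We let $W_n$ be the number of $v\in L_n$ with $X(v)\ne Y(v)$. A coupling on $T$ is \emph{successful} if almost surely it has finitely many disagreements. It is \emph{exponentially successful} if $\Pr[W_n>0\text{ for some }n\ge h]$ decays exponentially in $h$.

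In \cite{Eft} a coupling is called local if the second process can colour a small set of vertices as soon as the first one has coloured that set. We make this precise as follows. Fix $r\ge1$. A \emph{block} of height $r$ consists of a vertex at one of the levels $1,r+1,2r+1,\dots$, together with its descendants at distance less than $r$. The blocks partition $T\setminus\{o\}$. We list them as $B_1,B_2,\dots$ from top to bottom and from left to right. For $r=1$ a block is a vertex, and for $r=2$ it is a star with $d+1$ vertices.

\begin{definition}\label{def:local}
A coupling on $T$, or on $T_h$ with $h$ a multiple of $r$, is \emph{$r$-local} if there is a random variable $U$, independent of $X$, such that every $Y(B_t)$ is a function of $U$ and $X(B_1),\dots,X(B_t)$.
\end{definition}

So a local coupling reads $X$ one block at a time, and it must colour that block in $Y$ before it reads further. Our first result replaces $3+\epsilon$ by $1+\epsilon$, with the same number of levels as in \cite{Eft}. Its proof does not use any known non-reconstruction result.

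\begin{theorem}\label{thm:two}
Let $\epsilon>0$, let $d\ge d_0(\epsilon)$ and let $k\ge(1+\epsilon)d/\ln d$.
\begin{enumerate}
\item[(a)] For every even $h\ge2$ there is a $2$-local coupling on $T_h$ with
$\Pr[W_h>0]\le d^{-\frac{\epsilon}{5(1+\epsilon)}h}$.
\item[(b)] There is an exponentially successful $2$-local coupling on $T$.
\end{enumerate}
Part (b) also holds whenever $k$ is sufficiently large and $d\le k(\ln k-2\ln\ln k-3)$.
\end{theorem}

With taller blocks we reach the exact threshold, wherever it lies. Put $\rho_*=\sqrt d/(k-1)$.

\begin{theorem}\label{thm:all}
Let $k\ge3$, $d\ge2$ and $(k,d)\ne(3,4)$. The model has non-reconstruction if and only if, for some $r$, there is a successful $r$-local coupling on $T$. In that case $\rho_*<1$, the coupling can be chosen exponentially successful, and the following hold.
\begin{enumerate}
\item[(a)] For every $\rho\in(\rho_*,1)$ there are $r$ and $C$, depending on $d,k,\rho$, such that for every multiple $h$ of $r$ some $r$-local coupling on $T_h$ has $\Pr[W_h>0]\le C\rho^h$.
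\item[(b)] For every $\rho\in(0,\rho_*)$ and all large $h$, every coupling on $T_h$, local or not, has $\Pr[W_h>0]\ge\rho^h$.
\end{enumerate}
\end{theorem}

In particular, successful local couplings exist in the whole range (\ref{eq:sly}). The pair $(k,d)=(3,4)$ lies exactly on the Kesten--Stigum bound, and we leave it open.

The last result shows what cannot be asked of a local coupling. Call a coupling \emph{$r$-Markovian} if, for every multiple $n$ of $r$ and conditional on both $X(T_n)$ and $Y(T_n)$, each of $X,Y$ is distributed on the next $r$ levels as a broadcast from its own colours on $L_n$. Any coupling of $r$ levels, applied recursively, gives an $r$-Markovian coupling.

\begin{theorem}\label{thm:limits}
Let $3\le k\le d$.
\begin{enumerate}
\item[(a)] Every coupling on $T_h$ has $\E[W_h]\ge(d/(k-1))^h$.
\item[(b)] For every $r$ there is $p_0=p_0(d,k,r)>0$ such that, for every multiple $h$ of $r$, every $r$-Markovian coupling on $T_h$ has $\Pr[W_h>0]\ge p_0$.
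\item[(c)] The conclusion of (b) also holds for $1$-local couplings and, if $d\ge k(\ln k+1)$, for $2$-local couplings.
\end{enumerate}
\end{theorem}

Thus, for $k\le d$, one level is not enough in Theorem \ref{thm:two}. In view of (\ref{eq:sly}), two levels are not always enough in Theorem \ref{thm:all}.

\begin{remark}\label{rem:error}
Proposition 1 of \cite{Eft} states that $\E[W_h]$ decays exponentially for the coupling of that paper. This contradicts Theorem \ref{thm:limits}(a). Its proof relies on Proposition 4 there, according to which a simple random walk, started at $1$ and stopped at $0$, has expected position tending to $0$. By optional stopping this expectation is always $1$. By Theorem \ref{thm:limits}(b), no two-level coupling which is simply applied recursively can work for $k\le d$. So Theorem \ref{thm:two} also supplies a proof that local couplings exist in the range considered in \cite{Eft}. We use no result of that paper.
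\end{remark}

\paragraph{Notation.} We write $\lambda=1/(k-1)$, $\theta=d\lambda$ and $\mu=\frac1k\sum_a\mu_a$. Note that $\rho_*^2=\theta\lambda$. By induction on $n$, for $w\in L_n$ and colours $a,e$,
\begin{equation}\label{eq:marg}
\mu_a[w\text{ has colour }e]=\tfrac1k+(-\lambda)^n\left(\ind[a=e]-\tfrac1k\right).
\end{equation}

\subsection{Further motivation and related work}

Under non-reconstruction, a successful coupling exists by the general theory of maximal couplings \cite{Gri}. That theory gives no locality. Apart from the proposal in \cite{Eft}, the only earlier successful local coupling that we know of is the vertex-by-vertex maximal coupling, which needs $k\ge d+1$.

One motivation in \cite{Eft} was to find update rules for sampling colourings of sparse random graphs by edge insertions \cite{EftS}. Galanis and Zhang \cite{GZ} recently gave such a sampler for large $d$ and $k\ge d/\ln d$. They repair the colouring in neighbourhoods whose depth grows with the graph, and they remove the bias by weights and a final rejection step. Our couplings also combine a biased repair with a correction. However, our blocks have bounded height, and a colour is never withdrawn once it has been output.

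We borrow several ideas. The use of colours that are missing from the children of a vertex comes from \cite{BVVW,Eft}. Bounding an $L^2$ distance by the intersection of two independent random sets is an idea of Miller and Peres \cite{MiP}, which is also central to information percolation \cite{LS}. Phase 3 below is a one-sided (causal) coupling of two sequences. Closely related constructions appear in block verification for speculative decoding \cite{Sun} and in the study of causal total variation \cite{BZ}, and we claim no novelty for that step. Lemma \ref{lem:conc} is a weak form of a concentration theorem of Sly and Zhang \cite{SZ17}. We prove all of these in the form in which we need them.

\subsection{An informal description of the coupling}

The simplest way to turn $X$ into a sample of $\mu_q$ is to interchange $c$ and $q$ on the Kempe chain of the root. The disagreements then form a branching process of mean $\theta$, which is supercritical for $k\le d$. They are also visible: anyone who sees the new colouring can list them.

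Now work star by star. After the interchange, give the centre of the star a uniform colour among those not used by its neighbours. This changes neither the law of the output nor the disagreements at the leaves of the star. However, if $k\ge(1+\epsilon)d/\ln d$, the centre typically has $m=d^{\Omega(1)}$ available colours, and only one of them continues the Kempe chain. An observer of the output can no longer tell where the chain went. If the observer draws two independent guesses from the conditional distribution, their common disagreements form a branching process of mean at most $\theta^2/m\ll1$. We say that the disagreements are \emph{hidden}.

After hiding the disagreements for many levels we \emph{repair} them. Below a disagreeing vertex we recolour the centre of each star and keep its leaves, which is almost always possible. Each repair slightly biases the output, and there are exponentially many repairs. But the total bias is governed by the common disagreements of two guesses, so it is exponentially small.

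Finally we remove the bias. We follow the likelihood ratio between the biased law and the correct one, and we copy the biased output until this ratio crosses a random threshold. This is the step which uses memory.

\section{Coupling}

\subsection{Preliminaries}

Let $B$ be a block of height $r$. The parent of its top vertex is its \emph{anchor}, and its lowest level $\partial B$ is its \emph{base}. The blocks with anchors in $L_{(n-1)r}$ form the $n$-th \emph{layer}. Let $\Omega_a$ be the set of proper colourings of $B$ in which the top vertex does not have colour $a$. Let $\nu_a$ be the uniform distribution on $\Omega_a$. This is the law of the block when its anchor has colour $a$, and it gives each element the mass $\lambda^{|B|}$. For a colouring $\xi$ of the base, let $\Omega_a(\xi)$ be the set of its extensions in $\Omega_a$, and let $N_a(\xi)=|\Omega_a(\xi)|$.

Let $a\ne b$. We use two operations to produce an element of $\Omega_b$.
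\begin{description}
\item[switch:] Given $x\in\Omega_a$, give the anchor the colour $a$. Interchange $a$ and $b$ on all vertices joined to the anchor by a path coloured with $a,b$ only. The result on $B$ is denoted by $x^*$. The map $x\mapsto x^*$ is a bijection from $\Omega_a$ to $\Omega_b$.
\item[shuffle:] Given a colouring whose base is coloured $\xi$, with $N_b(\xi)\ge1$, replace it by a uniform element of $\Omega_b(\xi)$.
\end{description}

A \emph{rule} $K$ of height $r$ is a family of Markov kernels $K_{ab}$ from $\Omega_a$ to $\Omega_b$, invariant under permutations of the colours, in which each $K_{aa}$ is the identity. To \emph{apply} $K$ to a block with anchor $v$, for an input colouring $X$ and an output colouring $Z$ already defined at $v$, means to draw $Z(B)$ from $K_{X(v)Z(v)}(X(B),\cdot)$ with fresh randomness. The rule is \emph{exact} if $K_{ab}$ sends $\nu_a$ to $\nu_b$, that is, if $\sum_xK_{ab}(x,z)=1$ for all $z\in\Omega_b$. We need the following rules, which we describe for $a\ne b$.
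\begin{description}
\item[hiding:] The rule $S$ switches and then shuffles. It is exact, since a shuffle preserves $\nu_b$. If $S$ has height $r_0$, the rule $S^{[p]}$ of height $pr_0$ cuts its block into blocks of height $r_0$ and applies $S$ to them from top to bottom. It is also exact.
\item[repairing:] Let $G$ be an exact rule. Its repairing rule $R$ looks at the base colouring $\xi$ of the input. If $N_a(\xi)\le2N_b(\xi)$, it shuffles without switching. Otherwise it \emph{falls back} and applies $G$.
\end{description}

Let $D(x,z)=\{w\in\partial B:x(w)\ne z(w)\}$. For a rule $K$, colours $a\ne b$, $s\ge1$ and $t\ge0$, define
\begin{align*}
M_K&=d\sum_{x,z}\nu_a(x)K_{ab}(x,z)\,|D(x,z)|,\\
\Phi_K(s)&=\sum_{z}\nu_b(z)\sum_{x,x'}K_{ab}(x,z)K_{ab}(x',z)\,s^{|D(x,z)\cap D(x',z)|},\qquad \psi_K(t)=d\ln\Phi_K(e^t).
\end{align*}
These do not depend on $a,b$, and $\psi_K$ is non-decreasing. The number $M_K$ is the expected number of disagreements $r$ levels below a disagreeing anchor. Hence $M_K\le d^r$, and $M_S=\theta^r$. For an exact rule, $\Phi_K$ is the generating function of the number of common disagreements of two inputs which are independent given the output.

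\begin{definition}
Let $0<\alpha\le1$ and $0<\delta<1$. An exact rule $G$, with repairing rule $R$, is \emph{$(\alpha,\delta)$-admissible} if
\[
\psi_G(t)\le\delta t\quad\text{for all }t\in[0,\alpha],\qquad\text{and}\qquad\psi_R(\alpha)\le\alpha.
\]
\end{definition}

\subsection{The coupling}

Let $G$ be an exact rule of height $r$ with repairing rule $R$. Let $h=(i+j)r$, with integers $i,j\ge0$, and let $X$ be distributed as $\mu_c$ on $T_h$. The first two phases build an auxiliary proper colouring $Z$ with $Z(o)=q$.

\medskip\noindent\textbf{Phase 1.} Apply $G$ to the blocks of the first $i$ layers.

\medskip\noindent\textbf{Phase 2.} Apply $R$ to the blocks of the last $j$ layers.

\medskip
Let $P$ be the law of $Z$ and let $Q$ be $\mu_q$ on $T_h$. We view both as laws of sequences of block colourings. For a prefix $y=(y_1,\dots,y_t)$ we write $P(y)$ and $Q(y)$ for its probabilities. Since $Z$ is proper, $Q(y)=0$ implies $P(y)=0$. If $Q(y)>0$, set
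\[
g(y)=\frac{P(y)}{Q(y)},\qquad g^*(y)=\max_{0\le u\le t}g(y_1,\dots,y_u),\qquad \kappa(y)=\frac{P(y)}{g^*(y)}.
\]
The empty prefix has $g=1$, so $g^*\ge1$. If $Q(y)=0$, set $\kappa(y)=0$. In both cases $\kappa(y)\le Q(y)$.

\medskip\noindent\textbf{Phase 3.} Set $Y(o)=q$ and draw an independent uniform $U_0\in[0,1]$. For $t=1,2,\dots$, as soon as $Z(B_t)$ is known, do the following.
\begin{enumerate}
\item If $U_0\le1/g^*(Z(B_1),\dots,Z(B_t))$, then \emph{copy}: set $Y(B_t)=Z(B_t)$.
\item Otherwise let $y=(Y(B_1),\dots,Y(B_{t-1}))$. Using fresh randomness, set $Y(B_t)=e$ with probability proportional to $Q(y,e)-\kappa(y,e)$.
\end{enumerate}

\begin{lemma}\label{lem:valid}
Phase 3 is almost surely well defined, and $(X,Y)$ is an $r$-local coupling on $T_h$. Moreover
\[
\Pr[Y\ne Z]\le2\sqrt{\E_Q[g^2]-1},
\]
where $g$ is evaluated on the complete sequence.
\end{lemma}

\begin{proof}
We show by induction on $t$ that the first $t$ blocks of $Y$ have law $Q$. If step $t$ copies, then so did all earlier steps. Hence the probability that step $t$ copies and $Y$ begins with $(y,e)$ is $\kappa(y,e)$. By the induction hypothesis, the probability that $Y$ begins with $y$ and step $t$ does not copy is
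\[
Q(y)-\sum_e\kappa(y,e)=\sum_e\big(Q(y,e)-\kappa(y,e)\big).
\]
This is the normalising constant in the second case of Phase 3. So that constant is almost surely positive when it is needed, and the second case produces $(y,e)$ with probability $Q(y,e)-\kappa(y,e)$. The two cases add up to $Q(y,e)$. Locality holds because $Y(B_t)$ uses only $X(B_1),\dots,X(B_t)$ and randomness independent of $X$.

The probability that some step does not copy is
\[
\E_P\left[1-\frac1{g^*}\right]=\E_Q\left[\frac g{g^*}(g^*-1)\right]\le\E_Q[g^*-1].
\]
Under $Q$, the values of $g$ on successive prefixes form a martingale of mean $1$. By Doob's $L^2$ inequality, the right-hand side is at most $2\sqrt{\E_Q[(g-1)^2]}$.
\end{proof}

The following three propositions are proved in Sections \ref{sec:main}, \ref{sec:two} and \ref{sec:all}.

\begin{proposition}\label{prop:main}
If $G$ is $(\alpha,\delta)$-admissible, then the coupling above satisfies
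\[
\Pr[W_h>0]\le M_G^{\,i}M_R^{\,j}+3\sqrt{\alpha\delta^i}.
\]
\end{proposition}

\begin{proposition}\label{prop:two}
Let $k\ge4$, $m=(k-2)\left(1-\frac1{k-2}\right)^d$ and $\bar\theta=\max\{\theta,1\}$. Suppose that $m\ge8\bar\theta^2$. Then the rule $S$ of height $2$ is $(\alpha,\delta)$-admissible with $\alpha=4\bar\theta/m$ and $\delta=4\bar\theta^2/m$, and its repairing rule has $M_R\le\theta^2e^{-m}<1$.
\end{proposition}

\begin{proposition}\label{prop:all}
Suppose that the model has non-reconstruction and that $\rho_*<\rho_1<1$. For every $\zeta>0$ there are $r$, $\alpha$ and an exact rule $G$ of height $r$, of the form $S^{[p]}$, which is $(\alpha,\rho_1^{2r})$-admissible and whose repairing rule has $M_R\le\zeta^r$.
\end{proposition}

We also need three simple lemmas, proved in Section \ref{sec:rest}.

\begin{lemma}\label{lem:infinite}
Let $0<\rho<1$ and $C>0$. Suppose that for every multiple $h$ of $r$ there is an $r$-local coupling on $T_h$ with $\Pr[W_h>0]\le C\rho^h$. Then there is an exponentially successful $r$-local coupling on $T$.
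\end{lemma}

\begin{lemma}\label{lem:KS}
If the model has non-reconstruction and $(k,d)\ne(3,4)$, then $\rho_*<1$.
\end{lemma}

\begin{lemma}\label{lem:rate}
If $\rho_*<1$, then $\liminf_{h\to\infty}\tau_h^{1/h}\ge\rho_*$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:two}]
We have $m\ge(k-2)e^{-d/(k-3)}$, and this bound increases with $k$. Put $\gamma=\epsilon/(1+\epsilon)$. As $d\to\infty$, uniformly over $k\ge(1+\epsilon)d/\ln d$, we get $m\ge d^{\gamma-o(1)}$ and $\bar\theta\le\ln d$. So Proposition \ref{prop:two} applies, with $\alpha\le\delta\le d^{-\gamma+o(1)}$. For $h=2n$ take $j=\lceil n/10\rceil$ and $i=n-j$, so that $i+1\ge0.9n$. Proposition \ref{prop:main} gives
\[
\Pr[W_h>0]\le\big(\bar\theta e^{-m/20}\big)^h+3\delta^{0.225h}\le d^{-\gamma h/5}
\]
for all even $h\ge2$, once $d$ is large. This is (a), and (b) follows from Lemma \ref{lem:infinite}.

If $k$ is large and $d\le k(\ln k-2\ln\ln k-3)$, then $\bar\theta\le\ln k$ and $m\ge(e^3-o(1))\ln^2k\ge8\bar\theta^2$. So Proposition \ref{prop:two} applies again. Choose $\eta\in(0,1)$ with $\bar\theta^{2\eta}M_R^{1-\eta}<1$, and take $i=\lfloor\eta n\rfloor$ and $j=n-i$. Both terms in Proposition \ref{prop:main} decay exponentially in $n$, and Lemma \ref{lem:infinite} applies.
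\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Every coupling has $\Pr[W_h>0]\ge\tau_h$, so a successful coupling implies non-reconstruction. Conversely, assume non-reconstruction. Lemma \ref{lem:KS} gives $\rho_*<1$, and Lemma \ref{lem:rate} gives (b).

Let $\rho_*<\rho_1<\rho<1$, and define $\eta\in(0,1)$ by $\rho_1^{1-\eta}=\rho$. Apply Proposition \ref{prop:all} with $\zeta=(\rho/d)^{1/\eta}$. For $h=nr$ take $j=\lceil\eta n\rceil$ and $i=n-j\ge(1-\eta)n-1$. By Proposition \ref{prop:main},
\[
\Pr[W_h>0]\le d^h\zeta^{\eta h}+3\rho_1^{ri}\le(1+3\rho_1^{-r})\rho^h.
\]
This is (a). Lemma \ref{lem:infinite} now gives an exponentially successful $r$-local coupling on $T$.
\end{proof}

\section{Proof of Proposition \ref{prop:main}}\label{sec:main}

Given $X$ and $Z$ on the earlier layers, a block with anchor $v$ has input law $\nu_{X(v)}$. Below an agreeing anchor the input is copied. Hence the expected number of vertices of $L_h$ where $X$ and $Z$ differ is $M_G^{\,i}M_R^{\,j}$. It remains to bound $\Pr[Y\ne Z]$.

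Consider any rules $K^1,\dots,K^n$ of height $r$. Apply them to the successive layers of $T_{nr}$, with an input of law $\mu_a$ and with the colour $b$ at the root of the output. Let $g_{ab}$ be the density of the output with respect to $\mu_b$. Then $g_{aa}\equiv1$. For $a\ne b$ put
\[
\Delta(K^1,\dots,K^n)=\ln\E_{\mu_b}[g_{ab}^2].
\]
This is non-negative, it does not depend on $a,b$, and it is $0$ when $n=0$.

\begin{lemma}\label{lem:second}
$\Delta(K^1,\dots,K^n)\le\psi_{K^1}\big(\Delta(K^2,\dots,K^n)\big)$.
\end{lemma}

\begin{proof}
Let $g'$ and $\Delta'$ refer to $K^2,\dots,K^n$. For $w\in L_r$, let $z^w$ be the restriction of $z$ to the subtree rooted at $w$. We sum over the inputs on the first layer. Since $\nu_a$ and $\nu_b$ give their elements the same mass, we obtain
\begin{equation}\label{eq:density}
g_{ab}(z)=\prod_{B}\ \sum_{x\in\Omega_a}K^1_{ab}(x,z(B))\prod_{w\in\partial B}g'_{x(w)z(w)}(z^w),
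\end{equation}
where $B$ runs over the $d$ blocks of the first layer. Under $\mu_b$ the $d$ factors are independent.

Write the square of one factor as a sum over pairs $x,x'$, and condition on $z(B)$. The $z^w$ are then independent, with laws $\mu_{z(w)}$. The vertex $w$ contributes
\[
\E_{\mu_{z(w)}}\big[g'_{x(w)z(w)}\,g'_{x'(w)z(w)}\big].
\]
If $x(w)=z(w)$ or $x'(w)=z(w)$, one density is identically $1$ and the contribution is $1$. Otherwise it is at most $e^{\Delta'}$, by the Cauchy--Schwarz inequality. So each factor of (\ref{eq:density}) has second moment at most $\Phi_{K^1}(e^{\Delta'})$.
\end{proof}

We apply the lemma from the last layer upwards. Since $\psi_R$ is non-decreasing and $\psi_R(\alpha)\le\alpha$, the $j$ repairing layers have $\Delta\le\alpha$. Each of the $i$ layers above them multiplies this bound by $\delta$. Therefore
\[
\E_Q[g^2]-1\le e^{\alpha\delta^i}-1\le2\alpha\delta^i.
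\]
Lemma \ref{lem:valid} gives $\Pr[Y\ne Z]\le3\sqrt{\alpha\delta^i}$, and the proposition follows. \qed

\begin{remark}
Recursion (\ref{eq:density}) also computes $g$ on a prefix, if each unread block is given the factor $1$. So for fixed $d,k,r$ the coupling needs a number of arithmetic operations polynomial in $|T_h|$.
\end{remark}

\section{Proof of Proposition \ref{prop:two}}\label{sec:two}

Here a block is a star with centre $u$, and a base colouring is a list $\xi\in[k]^d$. Fix $a\ne b$. Let $F=F(\xi)$ be the number of colours outside $\{a,b\}$ which are missing from $\xi$, and let $J=J(\xi)$ be the number of entries equal to $b$. Then
\begin{equation}\label{eq:N}
N_a(\xi)=F+\ind[b\notin\xi],\qquad N_b(\xi)=F+\ind[a\notin\xi].
\end{equation}
Let $\E_a$ and $\Pr_a$ refer to a uniform list in $([k]\setminus\{a\})^d$. Under this law $J$ is binomial with parameters $d,\lambda$. Thus $\E_a[J]=\theta$ and $\E_a[s^J]\le e^{\theta(s-1)}$.

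Given $J$, the variable $F$ counts the empty bins when $d-J$ balls are thrown into $k-2$ bins. Its conditional mean is at least $m$. The indicators of the empty bins are negatively associated \cite{DR}, so $\E_a[y^F\mid J]\le e^{-m(1-y)}$ for $0\le y\le1$. Setting $y=0$, and integrating over $y$, we get respectively
\begin{equation}\label{eq:bins}
{\Pr}_a[F=0\mid J]\le e^{-m},\qquad \E_a\left[\frac1{1+F}\,\Big|\,J\right]\le\frac1m.
\end{equation}

\paragraph{The hiding rule.} Let $z\in\Omega_b(\xi)$. We have $S_{ab}(x,z)=1/N_b(\xi)$ if $x^*\in\Omega_b(\xi)$, and $S_{ab}(x,z)=0$ otherwise. Among these $N_b(\xi)$ inputs, $D(x,z)$ is empty unless $x^*(u)=a$. There is one such input if $a\notin\xi$, and none otherwise. It has $|D(x,z)|=J$. Summing over $z$ and using (\ref{eq:bins}),
\begin{equation}\label{eq:PhiS}
\Phi_S(s)-1=\lambda^{d+1}\sum_{\xi:\,a\notin\xi}\frac{s^J-1}{N_b(\xi)}
=\lambda\,\E_a\left[\frac{s^J-1}{1+F}\right]\le\frac\lambda m\big(e^{\theta(s-1)}-1\big).
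\end{equation}

\paragraph{The repairing rule.} By (\ref{eq:N}) we have $N_a\le N_b+1$. So $R$ falls back exactly when the input list has $N_b=0$, that is, when $b$ is the only colour missing from it. The output is then $z=x^*$, and $a$ is the only colour missing from its list $\xi$. Since $N_a(\xi)=0$, no other input leads to this $z$. Also $|D(x,z)|=J(\xi)$. It follows that
\[
M_R=d\lambda\,\E_a\big[J\,\ind[F=0]\big]\le\theta^2e^{-m}\le me^{-m}/8<1.
\]
For every other $z\in\Omega_b(\xi)$, the inputs that lead to $z$ have $D(x,z)=\emptyset$, and $\sum_xR_{ab}(x,z)=N_a(\xi)/N_b(\xi)$. Hence
\[
\Phi_R(s)\le\lambda^{d+1}\sum_{\xi:\,N_b\ge1}\frac{N_a^2}{N_b}+\lambda\,\E_a\big[s^J\ind[F=0]\big].
\]
When $N_b\ge1$, it follows from (\ref{eq:N}) that
\[
\frac{N_a^2}{N_b}=2N_a-N_b+\frac{(N_a-N_b)^2}{N_b}\le2N_a-N_b+\frac{\ind[a\notin\xi]+2\cdot\ind[b\notin\xi]}{1+F}.
\]
Summed over all lists, $\lambda^{d+1}N_a$ and $\lambda^{d+1}N_b$ both give $1$. Using (\ref{eq:bins}), and the same bound with $a$ and $b$ interchanged, we obtain
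\begin{equation}\label{eq:PhiR}
\Phi_R(s)-1\le\frac{3\lambda}m+\lambda e^{-m}e^{\theta(s-1)}.
\end{equation}

\paragraph{Admissibility.} The assumption $m\ge8\bar\theta^2$ gives $\delta\le1/2$ and $\alpha\le1/(2\bar\theta)$. Let $0\le t\le\alpha$ and $s=e^t$. Then $\theta(s-1)\le1.3\,\theta t\le0.65$. Since $e^y-1\le1.5y$ on $[0,0.65]$, we get $e^{\theta(s-1)}-1\le2\theta t\le1$. Now (\ref{eq:PhiS}), (\ref{eq:PhiR}) and $\ln\Phi\le\Phi-1$ yield
\[
\psi_S(t)\le\frac{2\theta^2}m\,t\le\delta t,\qquad
\psi_R(\alpha)\le\frac{3\theta}m+2\theta e^{-m}\le\frac{4\theta}m\le\alpha.
\]
The proposition follows. \qed

\section{Proof of Proposition \ref{prop:all}}\label{sec:all}

We use three lemmas. The first one bounds the expected number of common disagreements under the hiding rule.

\begin{lemma}\label{lem:overlap}
Let $S_r$ be the hiding rule of height $r$. If the model has non-reconstruction, then
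$\limsup_{r\to\infty}\psi_{S_r}'(0)^{1/r}\le\rho_*^2$.
\end{lemma}

\begin{lemma}\label{lem:repair}
If $G$ is an exact rule of height $r$ with repairing rule $R$, then $\psi_R(t)\le\psi_G(t)+8d\tau_r$ for all $t\ge0$.
\end{lemma}

\begin{lemma}\label{lem:conc}
Fix a colour $b$. Let $\omega_n$ be the probability, under $\mu$, that the colouring of $L_n$ gives the root conditional probability more than $1/2$ of having colour $b$. If the model has non-reconstruction and $\rho_*<1$, then $\omega_n^{1/n}\to0$.
\end{lemma}

By Lemma \ref{lem:overlap} we can fix $r_0$ such that $S=S_{r_0}$ has $\psi_S'(0)<\rho_1^{2r_0}$. Since $S$ is exact, $\psi_S(0)=0$. So there is $\alpha\in(0,1]$ with $\psi_S(t)\le\rho_1^{2r_0}t$ on $[0,\alpha]$. We take $G=S^{[p]}$ and $r=pr_0$, where $p$ will be large.

We claim that, for $p\ge2$,
\begin{equation}\label{eq:compose}
\Phi_{S^{[p]}}(s)=\Phi_S\big(\Phi_{S^{[p-1]}}(s)^d\big).
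\end{equation}
In the sum defining the left-hand side, fix $z,x,x'$ on the top block of height $r_0$. The remaining sum factorises over the $d$ blocks of height $(p-1)r_0$ anchored at each base vertex $w$ of the top block. If $x(w)=z(w)$ or $x'(w)=z(w)$, there are no common disagreements below $w$, and each factor is $1$. Otherwise $z(w)\in\{a,b\}$, and both $x(w)$ and $x'(w)$ equal the other colour of this pair. Each factor is then $\Phi_{S^{[p-1]}}(s)$. This proves (\ref{eq:compose}).

Hence $\psi_G$ is the $p$-th iterate of $\psi_S$, and $\psi_G(t)\le\rho_1^{2r}t$ on $[0,\alpha]$. As $\alpha$ does not depend on $p$, Lemma \ref{lem:repair} gives
\[
\psi_R(\alpha)\le\rho_1^{2r}\alpha+8d\tau_r\le\alpha
\]
for all large $p$. So $G$ is $(\alpha,\rho_1^{2r})$-admissible.

To bound $M_R$, identify a block with $T_{r-1}$. On it, $\mu$ is uniform over all proper colourings, and $\nu_a\le2\mu$. If $R$ falls back on a base colouring $\xi$, then $N_b(\xi)<N_a(\xi)/2$. So more than half of all proper extensions of $\xi$ give the top vertex the colour $b$. Thus $R$ falls back with probability at most $2\omega_{r-1}$. When it does not fall back, it leaves no disagreement on the base. By Lemma \ref{lem:conc}, $M_R\le2d^r\omega_{r-1}\le\zeta^r$ for all large $p$. \qed

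\subsection{Proof of Lemma \ref{lem:overlap}}

For $w\in\partial B$, let $v_0,v_1,\dots,v_r=w$ be the path from the anchor $v_0$ to $w$. Let $A_w\subseteq\Omega_b$ be the event that $v_1,v_2,v_3,\dots$ are coloured $a,b,a,\dots$. Then $\nu_b(A_w)=\lambda^r$. Given an output $z$ with base colouring $\xi$, the switched input $x^*$ is uniform in $\Omega_b(\xi)$, and $w\in D(x,z)$ exactly when $x^*\in A_w$. By symmetry among the $d^{r-1}$ base vertices,
\begin{equation}\label{eq:overlap}
\psi_{S_r}'(0)=d\sum_{w\in\partial B}\E_{\nu_b}\big[\nu_b(A_w\mid\xi)^2\big]
=\theta^r\,\E_{\nu_b}\big[\nu_b(A_w\mid\xi)\,\big|\,A_w\big].
\end{equation}

Fix an even $\ell\ge2$ and put $n=\lfloor r/\ell\rfloor$. Let $\mathcal E\supseteq A_w$ be the event that $v_\ell,v_{2\ell},\dots,v_{n\ell}$ all have colour $b$. Deleting these vertices splits $B$ into components, whose colourings are independent given $\mathcal E$. For $1\le t\le n$, let $I_t$ be the part of the path strictly between $v_{(t-1)\ell}$ and $v_{t\ell}$. Let $\xi_t$ be the restriction of $\xi$ to the component of $I_t$. Let $\mathcal A_t$ be the event that $I_t$ is coloured as $A_w$ prescribes, and put $p_t=\nu_b(\mathcal A_t\mid\mathcal E,\xi_t)$. For every $\xi$ compatible with $A_w$,
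\[
\nu_b(A_w\mid\xi)\le\nu_b(A_w\mid\mathcal E,\xi)\le\prod_{t=1}^np_t.
\]
The components remain independent given $A_w$. So the last expectation in (\ref{eq:overlap}) is at most $\prod_t\E[p_t\mid\mathcal E,\mathcal A_t]$.

Given $\mathcal E$, the colouring of $I_t$ is uniform among $((k-1)^\ell+k-1)/k$ possibilities. Hence
\[
\E[p_t\mid\mathcal E]=\nu_b(\mathcal A_t\mid\mathcal E)\le k\lambda^\ell.
\]
Given the colouring of $I_t$, the vector $\xi_t$ consists of the independent leaf colourings of fewer than $\ell d$ complete subtrees, each of height at least $r-t\ell$. So any two colourings of $I_t$ give laws of $\xi_t$ within total variation distance $\ell d\,\tau_{r-t\ell}$. Since $0\le p_t\le1$, it follows that
\[
\E[p_t\mid\mathcal E,\mathcal A_t]\le k\lambda^\ell+\ell d\,\tau_{r-t\ell}.
\]
By non-reconstruction this is at most $2k\lambda^\ell$, except for a number of indices $t$ which stays bounded as $r\to\infty$. For those we use the bound $1$. Then (\ref{eq:overlap}) gives
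\[
\limsup_{r\to\infty}\psi_{S_r}'(0)^{1/r}\le(2k)^{1/\ell}\,\theta\lambda.
\]
Let $\ell\to\infty$. \qed

\subsection{Proof of Lemma \ref{lem:repair}}

Let $f(z)=\sum_xR_{ab}(x,z)$. This is the density of the output with respect to $\nu_b$, and all expectations below are under $\nu_b$. Two inputs can have a common disagreement only if $R$ falls back on both, and on such inputs $R$ coincides with $G$. Writing $s^{|D\cap D'|}=1+(s^{|D\cap D'|}-1)$ in the definition of $\Phi_R$, we get
\begin{equation}\label{eq:RG}
\Phi_R(s)\le\E[f^2]+\Phi_G(s)-1=\Phi_G(s)+\E[(f-1)^2].
\end{equation}
Let $\varrho=N_a(\xi)/N_b(\xi)$, where $\xi$ is the base colouring of $z$. Then $f=f_0+f_1$, where $f_0=\varrho\,\ind[\varrho\le2]$ and $f_1$ comes from the inputs on which $R$ falls back.

The laws of the base under $\nu_a$ and $\nu_b$ are within total variation distance $\tau_r$. Since $(f_0-1)^2\le|\varrho-1|$, we have $\E[(f_0-1)^2]\le2\tau_r$. The event $\mathcal B=\{N_a>2N_b\}$ satisfies $\nu_a(\mathcal B)/2\le\nu_a(\mathcal B)-\nu_b(\mathcal B)\le\tau_r$. Since $G$ is exact, $0\le f_1\le1$, and so $\E[f_1^2]\le\E[f_1]=\nu_a(\mathcal B)\le2\tau_r$. Therefore $\E[(f-1)^2]\le8\tau_r$. The lemma follows from (\ref{eq:RG}), because $\Phi_G(s)\ge1$. \qed

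\subsection{Proof of Lemma \ref{lem:conc}}

A doubly exponential bound is proved in \cite{SZ17}. For our weaker statement it suffices to linearise the tree recursion and take high moments; compare \cite{JM,SZ17,GZ}.

For a colouring $\xi$ of $L_n$ with $\mu(\xi)>0$, let $\varphi_n(a)=\mu_a(\xi)/\mu(\xi)-1$. Then $|\varphi_n(a)|\le k$, $\sum_a\varphi_n(a)=0$ and $\E_\mu[\varphi_n(a)]=0$. Fix an even $p\ge2$ and put $x_n=\E_\mu[\varphi_n(a)^p]$, which does not depend on $a$. Since $\E_\mu|\varphi_n(a)|\le2\tau_n$, we have $x_n\to0$.

Fix $\ell\ge1$. The constants in $O(\cdot)$ below depend only on $d,k,\ell,p$. Given a colouring of $L_{n+\ell}$ and $w\in L_\ell$, let $\varphi^w$ be $\varphi_n$ evaluated on the descendants of $w$. Let $\tilde\mu$ be the law under which these $d^\ell$ groups of descendants are independent, each distributed as $L_n$ under $\mu$. The density of $\mu_a$ on $L_{n+\ell}$ with respect to $\tilde\mu$ is
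\[
V_a=\E_{\sigma\sim\mu_a}\prod_{w\in L_\ell}\big(1+\varphi^w(\sigma(w))\big)=1+\Lambda_a+O(\Sigma),
\]
where, by expanding the product and using (\ref{eq:marg}),
\[
\Lambda_a=(-\lambda)^\ell\sum_w\varphi^w(a),\qquad\Sigma=\sum_{w\ne w'}\|\varphi^w\|_\infty\|\varphi^{w'}\|_\infty.
\]
The density of $\mu$ is $V=\frac1k\sum_aV_a=1+O(\Sigma)$. Where $V>0$,
\[
\varphi_{n+\ell}(a)=(V_a-V)+(1-V)\varphi_{n+\ell}(a)=\Lambda_a+O(\Sigma).
\]
If $0<V\le2$, this gives $V\varphi_{n+\ell}(a)^p\le2^p\Lambda_a^p+O(\Sigma^p)$. The same bound holds if $V>2$, since then $\Sigma$ is bounded below while the left-hand side is $O(1)$.

Under $\tilde\mu$ the $\varphi^w$ are independent and centred. So $\E_{\tilde\mu}[\Sigma^p]=O(x_n^2)$. The Marcinkiewicz--Zygmund inequality gives $\E_{\tilde\mu}[\Lambda_a^p]\le C_p\lambda^{\ell p}d^{\ell p/2}x_n$, where $C_p$ depends only on $p$. Hence
\[
x_{n+\ell}\le2^pC_p\,\rho_*^{\ell p}\,x_n+O(x_n^2).
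\]
As $x_n\to0$, we get $\limsup_nx_n^{1/n}\le(2^pC_p)^{1/\ell}\rho_*^p$. Letting $\ell\to\infty$ gives $\limsup_nx_n^{1/n}\le\rho_*^p$.

The conditional probability that the root has colour $b$ is $(1+\varphi_n(b))/k$. If it exceeds $1/2$, then $\varphi_n(b)>1/2$. Thus $\omega_n\le2^px_n$, and $\limsup_n\omega_n^{1/n}\le\rho_*^p$ for every even $p$. \qed

\section{Proof of Theorem \ref{thm:limits}}

Here $k\le d$, so $\theta>1$.

\paragraph{Part (a).} By (\ref{eq:marg}), each $w\in L_h$ has $|\Pr[X(w)=c]-\Pr[Y(w)=c]|=\lambda^h$. So $w$ disagrees with probability at least $\lambda^h$. Sum over the $d^h$ vertices.

\paragraph{Part (b).} Put $\beta=(\theta^r-1)/3>0$. Let $n<h$ be a multiple of $r$, and condition on $X(T_n)$ and $Y(T_n)$. Consider the pairs $(v,w)$ in which $v\in L_n$ is disagreeing and $w\in L_{n+r}$ is a descendant of $v$. Let $I_X$ count the pairs with $X(w)=X(v)$, and let $I_Y$ count those with $Y(w)=X(v)$. Then $W_{n+r}\ge|I_X-I_Y|$.

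By (\ref{eq:marg}), the conditional means of $I_X$ and $I_Y$ differ by $\theta^rW_n$. Each of the two is a sum of $W_n$ conditionally independent variables with values in $[0,d^r]$. Hoeffding's inequality, applied to each with deviation $\beta W_n$, gives
\[
\Pr\big[W_{n+r}<(1+\beta)W_n\,\big|\,X(T_n),Y(T_n)\big]\le4\exp\big(-2\beta^2W_n/d^{2r}\big).
\]
Choose a multiple $h_0$ of $r$ so large that
\[
\sum_{t\ge0}4\exp\big(-\beta^2(1+\beta)^t\theta^{h_0}/d^{2r}\big)\le1/2.
\]
If $h\le h_0$, then (a) and $W_h\le d^h$ give $\Pr[W_h>0]\ge\lambda^{h_0}$. If $h>h_0$, the same facts give $\Pr[W_{h_0}\ge\theta^{h_0}/2]\ge\lambda^{h_0}/2$. Given this event, with probability at least $1/2$ the number of disagreements grows by a factor of at least $1+\beta$ in every later layer. So we can take $p_0=\lambda^{h_0}/4$.

\paragraph{Part (c).} Let $r\in\{1,2\}$, and consider a block with a disagreeing anchor $v$ and top vertex $u$. Call it \emph{forcing} if $X(u)=Y(v)$ and, in the case $r=2$, all the other $k-1$ colours occur in $X$ on the children of $u$. The base of a forcing block contains a disagreement. Otherwise we would have $Y(u)=X(u)=Y(v)$, which is not proper.

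Let $n$ be a multiple of $r$, and condition on $U$ and $X(T_n)$. By locality this determines $Y(T_n)$, while $X$ continues as a broadcast. So the blocks below the disagreeing vertices of $L_n$ are forcing independently, each with probability $\lambda\phi$. Here $\phi=1$ if $r=1$. If $r=2$ and $d\ge k(\ln k+1)$, then $\theta\ge\ln k+1>2$ and $\phi\ge1-(k-1)e^{-\theta}\ge1-1/e$. In both cases $\theta\phi>1$. Thus $W_0,W_r,W_{2r},\dots$ stochastically dominates a supercritical branching process with binomial $(d,\lambda\phi)$ offspring. We take $p_0$ to be its survival probability. \qed

\section{Remaining proofs}\label{sec:rest}

\subsection{Proof of Lemma \ref{lem:infinite}}

By permuting colours, we have the assumed couplings for every pair of distinct root colours. Choose an integer $A\ge2$ with $d\rho^{A-1}\le\rho^{A/2}$. Put $h_0=0$ and $h_s=rA^s$ for $s\ge1$. Suppose that $Y$ has been built on $T_{h_s}$. Below each agreeing vertex of $L_{h_s}$, copy $X$ down to level $h_{s+1}$. Below each disagreeing vertex, run the coupling of height $h_{s+1}-h_s$ with fresh randomness.

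Condition on $X(T_{h_s})$ and on the randomness used so far. The inputs below the vertices $v\in L_{h_s}$ are independent with laws $\mu_{X(v)}$, so the outputs are independent with laws $\mu_{Y(v)}$. Hence $Y$ has law $\mu_q$. The order of the blocks of $T$ restricts to the order of the blocks of each subtree, so the coupling is $r$-local. For $s\ge1$, a union bound gives
\[
\Pr[W_{h_{s+1}}>0]\le d^{h_s}C\rho^{(A-1)h_s}\le C\rho^{h_{s+1}/2}.
\]
If $W_{h_s}=0$, there are no disagreements below level $h_s$. For $h\ge h_2$, the largest $h_s\le h$ exceeds $h/A$. So $\Pr[W_n>0\text{ for some }n\ge h]\le C\rho^{h/(2A)}$. \qed

\subsection{Proof of Lemma \ref{lem:KS}}

By the Kesten--Stigum bound, it suffices to show that the model is reconstructible when $k\ge4$ and $d=(k-1)^2$. We use the freezing argument of \cite{MP}. Call the leaves of $T_n$ frozen. Call any other vertex frozen if each colour other than its own occurs on one of its frozen children. The colour of a frozen vertex is determined by the leaves. The probability $\pi_n$ that the root is frozen does not depend on its colour, and
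\[
\pi_0=1,\qquad1-\pi_{n+1}\le(k-1)(1-\lambda\pi_n)^d.
\]
Suppose that $\pi_n\ge0.8$. The right-hand side is then at most $3(11/15)^9<0.2$ for $k=4$, and at most $(k-1)e^{-0.8(k-1)}\le4e^{-3.2}<0.2$ for $k\ge5$. By induction, $\tau_n\ge\pi_n\ge0.8$ for all $n$. \qed

\subsection{Proof of Lemma \ref{lem:rate}}

Let $I(\sigma)$ be the number of vertices of $L_h$ with colour $c$ in $\sigma$. Under $\mu_c$ or $\mu_q$, expose the colours one vertex at a time from the top. By (\ref{eq:marg}), exposing a vertex of $L_n$ changes the conditional mean of $I$ by at most $\theta^{h-n}$. The squares of these bounds add up to
\[
\sum_{n=1}^hd^n\theta^{2(h-n)}\le\frac{d^h}{1-\rho_*^2}.
\]
By Azuma's inequality, $\|I-\E I\|_p=O(d^{h/2})$ for each fixed $p>1$. The means of $I$ under $\mu_c$ and $\mu_q$ differ by $\theta^h=\rho_*^hd^{h/2}\le d^{h/2}$. Take a coupling with $\Pr[W_h>0]=\tau_h$. H\"older's inequality gives
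\[
\rho_*^hd^{h/2}\le\|I(X)-I(Y)\|_p\;\tau_h^{1-1/p}=O(d^{h/2})\,\tau_h^{1-1/p}.
\]
So $\liminf_h\tau_h^{1/h}\ge\rho_*^{p/(p-1)}$. Let $p\to\infty$. \qed

\end{document}
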